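\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\rm\end{EXAMPLE}}

\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\lsf}{{\mathsf{L}}}
\newcommand{\dist}{{\mathsf{d}}}
\newcommand{\Sn}{{\mathbb S}_n}
\newcommand{\id}{{\mathrm{id}}}
\newcommand{\tr}{{\mathsf{T}}}

\title{An Elementary Proof of the Large-Distance Bound for Permutation Codes in Ulam Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the result of G\"olo\u{g}lu, Lember, Riet and Skachek on the Gilbert--Varshamov bound for permutation codes of length $n$ and Ulam distance about $n-c\sqrt{n}$, where $c>2$ is fixed. The original proof quotes the upper-tail large deviation principle for longest increasing subsequences. Here, both halves of that principle are derived from a single three-term inequality for the sizes of Ulam spheres. The same argument determines the size of every Ulam ball of radius at most $(\sqrt{n}-1)^2$ up to a factor $O(n^2)$.
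\end{abstract}

\section{Introduction}

Codes whose words are permutations serve to protect data in flash memories under rank modulation, where a message is represented by the order of the cell charges~\cite{JSB}. A cell that gains or loses too much charge may move far in this order, while the other cells keep their relative positions. The Ulam metric counts such moves, and codes in this metric were studied for that reason in~\cite{FSM}.

The basic existence result for these codes is the Gilbert--Varshamov bound, and evaluating it requires the size of a ball. G\"olo\u{g}lu, Lember, Riet and Skachek~\cite[Proposition~IV.3]{GLRS} found the exact exponent of this bound for length $n$ and distance about $n-c\sqrt n$, $c>2$, and showed that it exceeds the exponent of the lower bound in~\cite{FSM}. This is the result that we reprove. The integer-programming bound and the computer search of~\cite{GLRS} are independent of it, and are not considered here.

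The difficult step, which is quoted in~\cite{GLRS} from~\cite{BDJ}, is the large deviation principle for the upper tail of the length of a longest increasing subsequence. Kim~\cite{Kim} proved the upper estimate on this tail. Sepp\"al\"ainen~\cite{Sep} obtained the exact rate by means of Hammersley's particle system. Deuschel and Zeitouni~\cite{DZ} gave a combinatorial proof of the lower estimate, which rests on the hook-length formula, the limit shape of random Young diagrams~\cite{LS}, \cite{VK77}, and the evaluation of a Hilbert transform. Analytic approaches pass through Poissonization and the asymptotics of determinants~\cite{BDJ}, \cite{Joh}.

In this work, none of these results is used, nor is the asymptotic value $2\sqrt n$ of the expected length. We need only the Robinson--Schensted correspondence, the two branching rules for Young tableaux, the Cauchy--Schwarz inequality and Stirling's formula. We show that the size of a sphere, divided by an explicit function of its radius, does not decrease as the radius grows from $0$ to about $n-2\sqrt n$. At the first end, the sphere is a single point, and this gives the lower estimate. At the other end, it has at most $n!$ points, and this gives the upper estimate. The result of~\cite{GLRS} follows in Theorem~\ref{thm:main}.

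Several ingredients come from earlier work. Applying the Cauchy--Schwarz inequality to the branching rules is the idea behind the bound $2\sqrt n$ on the expected length, due to Vershik and Kerov~\cite{VK85}. The matrices $U_j$ below are the up operators of Young's lattice~\cite{Sta}. Removing a box and adding a box is a step of the down-up chain~\cite{Ful}, and Li~\cite{Li} recently followed the first row under this chain to prove that the sphere sizes are log-concave. Closest to our argument is the work of Kauers and Wang~\cite{KW}, who use the same vectors $v_r$ to obtain exact recurrences for radii at most $n/2$. For $r<n/2$, our inequality~(\ref{eq:vector}) is an identity that follows from their Lemma~4. We use it as an inequality, which is valid for all radii, and take norms. To our knowledge, the resulting Proposition~\ref{prop:three} and its use for both estimates are new.

\section{Notation}

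Throughout, $n\ge2$. Let $\Sn$ be the set of permutations of $\{1,\ldots,n\}$, written in one-line notation, and let $\id$ be the identity.

\begin{definition}
A \emph{translocation} deletes one symbol of a permutation and reinserts it elsewhere. The \emph{Ulam distance} $\dist_U(\sigma,\tau)$ is the least number of translocations that turn $\sigma$ into $\tau$.
\end{definition}

If $\lsf(\sigma)$ is the length of a longest increasing subsequence of $\sigma$, then $\dist_U(\id,\sigma)=n-\lsf(\sigma)$, see~\cite{FSM}. We write $\cB(r)$ for the ball of radius $r$ around $\id$, and $S_r$ for the number of permutations at distance exactly $r$ from $\id$. In particular, $S_0=1$ and $S_{-1}=S_n=0$. If $\lsf_n$ denotes the value of $\lsf$ on a uniformly random permutation, then
\begin{equation}
\frac{|\cB(r)|}{n!}=\frac{S_0+\cdots+S_r}{n!}=P(\lsf_n\ge n-r)\;.
\label{eq:ball}
\end{equation}

\begin{definition}
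A \emph{partition} $\lambda\vdash j$ is a diagram of $j$ boxes in left-justified rows of lengths $\lambda_1\ge\lambda_2\ge\cdots$. We write $\nu\nearrow\lambda$ if the partition $\lambda$ is the partition $\nu$ with one box added. A \emph{standard tableau} of shape $\lambda$ fills the boxes with $1,\ldots,j$, increasingly along rows and columns. The number of such tableaux is $f^\lambda\ge1$, with $f^\varnothing=1$.
\end{definition}

We use the following textbook facts (see~\cite{Sch} and~\cite[Chapter~1]{Rom}). The Robinson--Schensted correspondence gives
\begin{equation}
S_r=\sum_{\lambda\vdash n,\;\lambda_1=n-r}(f^\lambda)^2\;.
\label{eq:RS}
\end{equation}
The \emph{branching rules} state that, for $j\ge1$, $\lambda\vdash j$ and $\nu\vdash j-1$,
\begin{equation}
\sum_{\rho\,:\,\rho\nearrow\lambda}f^\rho=f^\lambda
\quad\mbox{and}\quad
\sum_{\eta\,:\,\nu\nearrow\eta}f^\eta=j f^\nu\;.
\label{eq:branch}
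\end{equation}
The first rule comes from erasing the largest entry of a tableau. The second expresses the reversibility of Schensted's insertion of a new entry, whose rank can be chosen in $j$ ways.

Finally, for $c=2\cosh\alpha$ with $\alpha\ge0$, put
\begin{align}
I(c)&=2c\alpha-4\sinh\alpha \nonumber\\
&=2c\cosh^{-1}(c/2)-2\sqrt{c^2-4}\;.
\label{eq:I}
\end{align}
The function $I$ is continuous on $[2,\infty)$, with $I(2)=0$ and $I'(c)=2\alpha$.

\section{Three-term bound for the Ulam metric}

\subsection{Known bounds}

Let $\cA(n,d)$ be the largest size of a subset of $\Sn$ whose elements are at pairwise Ulam distance at least $d$, and let $\Delta=d-1$, where $1\le d\le n$. All balls of a given radius have the same size, so a greedy choice of codewords yields the Gilbert--Varshamov bound
\begin{equation}
\cA(n,d)\ge\frac{n!}{|\cB(\Delta)|}\;.
\label{eq:GV}
\end{equation}
We shall compare it with the explicit bound of~\cite{FSM},
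\begin{equation}
\cA(n,d)\ge\frac{(n-\Delta)!}{\binom{n}{\Delta}}\;.
\label{eq:FSM}
\end{equation}

\subsection{Three-term inequality}

For $j\ge1$, let $U_j$ be the matrix with rows indexed by $\lambda\vdash j$ and columns indexed by $\nu\vdash j-1$, whose entry is $1$ if $\nu\nearrow\lambda$ and $0$ otherwise. For a real vector $x$, the Cauchy--Schwarz inequality and the two rules~(\ref{eq:branch}) give
\begin{align*}
\|U_jx\|^2&=\sum_{\lambda}\Big(\sum_{\nu\nearrow\lambda}x(\nu)\Big)^2\\
&\le\sum_{\lambda}f^\lambda\sum_{\nu\nearrow\lambda}\frac{x(\nu)^2}{f^\nu}=j\,\|x\|^2\;,
\end{align*}
where $\|\cdot\|$ is the Euclidean norm. Hence, the operator norms satisfy
\begin{equation}
\|U_j^\tr\|=\|U_j\|\le\sqrt j\;.
\label{eq:norm}
\end{equation}

\begin{proposition}
\label{prop:three}
For every integer $0\le r\le n-1$,
\begin{equation}
(n-r-1)\sqrt{S_r}\le\sqrt{(r+1)S_{r+1}}+\sqrt{rS_{r-1}}\;.
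\label{eq:three}
\end{equation}
\end{proposition}

\begin{proof}
For $\mu\vdash r$, let $(n-r,\mu)$ be the diagram obtained by placing a row of $n-r$ boxes on top of $\mu$. Put $v_r(\mu)=f^{(n-r,\mu)}$ if this diagram is a partition, and $v_r(\mu)=0$ otherwise; in particular, $v_n=0$. By~(\ref{eq:RS}), $\|v_r\|=\sqrt{S_r}$. We claim that, coordinate by coordinate,
\begin{equation}
n\,v_r\le v_r+U_{r+1}^\tr v_{r+1}+U_rv_{r-1}+U_rU_r^\tr v_r\;,
\label{eq:vector}
\end{equation}
where the last two terms are omitted if $r=0$.

The right-hand side is non-negative, so it suffices to consider $\mu$ for which $\lambda=(n-r,\mu)$ is a partition. By~(\ref{eq:branch}),
\[
nf^\lambda=\sum_{\nu\,:\,\nu\nearrow\lambda}\;\sum_{\eta\,:\,\nu\nearrow\eta}f^\eta\;.
\]
Each term corresponds to removing a box from $\lambda$ and then adding a box. There are four cases.
\begin{itemize}
\item Both boxes are in the first row. Then $\eta=\lambda$, and the contribution is at most $v_r(\mu)$.
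\item Only the removed box is in the first row. Then $\eta=(n-r-1,\mu')$ with $\mu\nearrow\mu'$, and the contribution is at most $(U_{r+1}^\tr v_{r+1})(\mu)$.
\item Only the added box is in the first row. Then $\eta=(n-r+1,\rho)$ with $\rho\nearrow\mu$, and the contribution is at most $(U_rv_{r-1})(\mu)$.
\item Neither box is in the first row. Then $\nu=(n-r,\rho)$ and $\eta=(n-r,\mu')$ with $\rho\nearrow\mu$ and $\rho\nearrow\mu'$, and the contribution is at most $(U_rU_r^\tr v_r)(\mu)$.
\end{itemize}
This proves~(\ref{eq:vector}). Since $v_r\ge0$, we may take norms. The triangle inequality and~(\ref{eq:norm}) give
\[
n\sqrt{S_r}\le\sqrt{S_r}+\sqrt{(r+1)S_{r+1}}+\sqrt{rS_{r-1}}+r\sqrt{S_r}\;,
\]
which is~(\ref{eq:three}).
\end{proof}

\begin{example}
For $n=5$, we have $v_0=(1)$, $v_1=(4)$ and $v_2=(5,6)$, so that $S_0=1$, $S_1=16$ and $S_2=61$. At $r=1$, inequality~(\ref{eq:vector}) reads $20\le4+11+1+4$, and~(\ref{eq:three}) reads $12\le\sqrt{122}+1=12.04\ldots$.
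\end{example}

\subsection{Growth of the spheres}

Put $R=(\sqrt n-1)^2$, so that $n-R+1=2\sqrt n$. For real $x\in[0,R]$, define $w=w(x)\ge\sqrt n$ by
\begin{equation}
w+\frac nw=n-x+1\;,
\quad\mbox{that is,}\quad
\frac{x}{w-1}=\frac nw-1\;.
\label{eq:w}
\end{equation}
The function $w$ decreases from $w(0)=n$ to $w(R)=\sqrt n$.

\begin{proposition}
\label{prop:ratio}
For every integer $0\le r\le R$,
\begin{equation}
(r+1)S_{r+1}\ge(w(r)-1)^2S_r\;.
\label{eq:ratio}
\end{equation}
\end{proposition}

\begin{proof}
Let $z_r=\sqrt{r!\,S_r}$ and $z_{-1}=0$. After multiplication by $\sqrt{r!}$, inequality~(\ref{eq:three}) becomes
\begin{equation}
z_{r+1}\ge(n-r-1)z_r-rz_{r-1}\;.
\label{eq:z}
\end{equation}
We show by induction that $z_{r+1}\ge(w(r)-1)z_r$. For $r=0$, this is~(\ref{eq:z}). For $r\ge1$, write $w=w(r)$. Since $w(r-1)\ge w>1$, the induction hypothesis gives $z_{r-1}\le z_r/(w-1)$. By~(\ref{eq:z}) and~(\ref{eq:w}),
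\[
z_{r+1}\ge\Big(n-r-1-\frac r{w-1}\Big)z_r=(w-1)z_r\;.\qedhere
\]
\end{proof}

We remark that~(\ref{eq:z}), taken with equality, is the recurrence of the monic Charlier polynomials with parameter $1$, evaluated at $n$. These polynomials also occur in the estimates of~\cite{Xia} for long increasing subsequences.

\section{Probabilistic bounds}

\subsection{Asymptotic version of the explicit bound}

Let $k=n-r=O(\sqrt n)$, $k\ge1$. Then
\begin{equation}
\ln\frac{n!}{r!}=\sum_{i=0}^{k-1}\ln(n-i)=k\ln n+O(1)\;.
\label{eq:falling}
\end{equation}
Together with Stirling's formula, this shows that
\begin{align}
\ln\frac{k!}{\binom nk}&=2\ln k!-k\ln n+O(1)\nonumber\\
&=2k\Big(\ln\frac k{\sqrt n}-1\Big)+O(\ln n)\;.
\label{eq:old}
\end{align}
Thus, when $k/\sqrt n\to c$, the exponent of~(\ref{eq:FSM}) on the scale $\sqrt n$ is $2c(\ln c-1)$.

To compare it with $I(c)$ for $c>2$, write $c=2\cosh\alpha=e^\alpha(1+u)$, where $\alpha>0$ and $u=e^{-2\alpha}<1$. Then $\ln c=\alpha+\ln(1+u)$ and $4\sinh\alpha=2c-4e^{-\alpha}$. Since $\ln(1+u)<u$,
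\begin{align}
I(c)-2c(\ln c-1)&=4e^{-\alpha}-2c\ln(1+u)\nonumber\\
&>2e^{-\alpha}(1-u)>0\;.
\label{eq:strict}
\end{align}

\subsection{Bounds on the size of a ball}

For integers $0\le r\le R$, define
\begin{equation}
\Phi(r)=\int_0^r\ln(w(x)-1)\,dx\;,\qquad G(r)=\frac{e^{2\Phi(r)}}{r!}\;.
\label{eq:G}
\end{equation}
Take $w$ as the variable and integrate by parts, using the second form of~(\ref{eq:w}). With $w=w(r)$, the result is
\begin{align}
\Phi(r)&=r\ln(w-1)+\int_w^n\Big(\frac ny-1\Big)dy\nonumber\\
&=r\ln(w-1)+n\ln\frac nw-n+w\;.
\label{eq:Phi}
\end{align}

We evaluate $G(r)$ when $k=n-r\le b\sqrt n$, for a fixed $b>2$. The error terms in this calculation depend on $b$ only. By~(\ref{eq:w}), $w=\sqrt n\,e^\alpha$, where $k+1=2\sqrt n\cosh\alpha$ and $\alpha\ge0$ is bounded. Therefore,
\[
r\ln(w-1)=(n-k)\ln w-\frac nw+O(1)\;.
\]
As $w-n/w=2\sqrt n\sinh\alpha$, formula~(\ref{eq:Phi}) becomes
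\begin{multline*}
2\Phi(r)=2n\ln n-2n-k\ln n\\
-2k\alpha+4\sqrt n\sinh\alpha+O(1)\;.
\end{multline*}
By~(\ref{eq:falling}) and Stirling's formula,
\[
\ln(n!\,r!)=2n\ln n-2n-k\ln n+\ln n+O(1)\;.
\]
Subtracting, and recalling~(\ref{eq:I}), we arrive at
\begin{equation}
\ln\frac{n!}{G(r)}=\sqrt n\;I\Big(\frac{n-r+1}{\sqrt n}\Big)+\ln n+O(1)\;.
\label{eq:asym}
\end{equation}

\begin{proposition}
\label{prop:ball}
There is an absolute constant $K$ such that, for all $n\ge2$ and all integers $0\le r\le(\sqrt n-1)^2$,
\[
G(r)\le|\cB(r)|\le Kn^2\,G(r)\;.
\]
\end{proposition}

\begin{proof}
Let $M=\lfloor R\rfloor$. Since $w$ decreases, for $0\le r<M$ we have $\Phi(r+1)-\Phi(r)\le\ln(w(r)-1)$. Hence, by~(\ref{eq:ratio}),
\[
\frac{G(r+1)}{G(r)}\le\frac{(w(r)-1)^2}{r+1}\le\frac{S_{r+1}}{S_r}\;.
\]
So $S_r/G(r)$ is non-decreasing, and for $0\le r\le M$,
\begin{equation}
1=\frac{S_0}{G(0)}\le\frac{S_r}{G(r)}\le\frac{S_M}{G(M)}\le\frac{n!}{G(M)}\;.
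\label{eq:sandwich}
\end{equation}
Now $(n-M+1)/\sqrt n$ lies between $2$ and $2+1/\sqrt n$. Since $I(2)=0$ and $I'$ is bounded on $[2,3]$, the first term on the right-hand side of~(\ref{eq:asym}) is $O(1)$ at $r=M$. Thus, $n!/G(M)\le Kn$ for an absolute constant $K$, and~(\ref{eq:sandwich}) gives
\[
G(r)\le S_r\le Kn\,G(r)\;.
\]

It remains to pass from spheres to balls. For $0\le r<M$, we have $(w(r)-1)^2\ge R\ge r+1$, so~(\ref{eq:ratio}) yields $S_0\le S_1\le\cdots\le S_M$. Consequently, $S_r\le|\cB(r)|\le nS_r$ for all $0\le r\le M$.
\end{proof}

\subsection{Bounds for $d=n-c\sqrt n$}

\begin{theorem}
\label{thm:main}
Let $c>2$, and let $\Delta_n$ be integers such that $(n-\Delta_n)/\sqrt n\to c$. Then
\begin{multline*}
\lim_{n\to\infty}\frac1{\sqrt n}\ln\frac{n!}{|\cB(\Delta_n)|}=I(c)\\
>2c(\ln c-1)=\lim_{n\to\infty}\frac1{\sqrt n}\ln\frac{(n-\Delta_n)!}{\binom n{\Delta_n}}\;.
\end{multline*}
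\end{theorem}

\begin{proof}
For large $n$, we have $0\le\Delta_n\le R$ and $n-\Delta_n\le(c+1)\sqrt n$. By Proposition~\ref{prop:ball} and~(\ref{eq:asym}),
\[
\ln\frac{n!}{|\cB(\Delta_n)|}=\sqrt n\;I\Big(\frac{n-\Delta_n+1}{\sqrt n}\Big)+O(\ln n)\;.
\]
The first equality follows, because $I$ is continuous. The inequality is~(\ref{eq:strict}), and the last equality follows from~(\ref{eq:old}).
\end{proof}

The choice $\Delta_n=n-c\sqrt n-1$, rounded either way, gives \cite[Proposition~IV.3]{GLRS}. By~(\ref{eq:GV}), for every fixed $c>2$ and $\Delta_n$ as in the theorem,
\[
\cA(n,\Delta_n+1)\ge\exp\big[(I(c)-o(1))\sqrt n\,\big]\;,
\]
which exceeds~(\ref{eq:FSM}) by a factor exponential in $\sqrt n$. By~(\ref{eq:ball}), the choice $\Delta_n=n-\lfloor c\sqrt n\rfloor-1$ recovers the large deviation principle of~\cite{Kim}, \cite{Sep}, \cite{DZ}: for every $c>2$,
\[
\lim_{n\to\infty}\frac1{\sqrt n}\ln P(\lsf_n>c\sqrt n)=-I(c)\;.
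\]

\end{document}
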